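\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=22mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PR}{\Pi_{\mathbb R}}
\newcommand{\PII}{\Pi_{\mathrm{II}}}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The gap threshold of the real nonnegative inverse eigenvalue problem with two positive eigenvalues is $n^{-\Theta(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borobia and Canogar proved that it is NP-hard to recognize the real spectra of nonnegative matrices. Their hard lists have exactly two positive entries, and these are equal. We study how far apart the two entries can be moved. Consider the lists $\lambda_1\geq\lambda_2>0\geq\lambda_3\geq\cdots\geq\lambda_n\geq-\lambda_1$ with nonnegative sum, and call $1-\lambda_2/\lambda_1$ the gap. We prove that, for large $n$, every such list with gap at least $(11/n)^{n/2}$ is the spectrum of a nonnegative matrix of order $n$, while some with gap $n^{-(2+o(1))n}$ are not. It follows that, as $t\to0^+$, the number of zeros that must be appended to the classical list $(3+t,3-t,-2,-2,-2)$ has order $\log(1/t)/\log\log(1/t)$. For two positive eigenvalues the decision problem remains NP-hard under the restriction that the gap is at least $2^{-n^{1+\gamma}}$, for each $\gamma>0$. For $\gamma=0$ it is in P.
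\end{abstract}

\section{Introduction}

We call a list $\Lambda=(\lambda_1,\ldots,\lambda_n)$ \emph{realizable} when it is the spectrum of an entrywise nonnegative matrix of order $n$. To recognize the realizable real lists is the \emph{Real Nonnegative Inverse Eigenvalue Problem} ({\bf RNIEP}). As in~\cite{BC}, write $\Sigma(\Lambda)$ for the sum of the entries, and $\PR$ for the set of real lists with
$$\lambda_1\geq\cdots\geq\lambda_n\geq-\lambda_1\qquad\text{and}\qquad\Sigma(\Lambda)\geq0 .$$
It contains the set $\Pi_{\rm RNIEP}$ of ordered realizable real lists. A superscript $n$ will indicate the length.

Sule\u{\i}manova~\cite{Su} showed that a list of $\PR$ with at most one positive entry is always realizable. The next case is
$$\PII\equiv\{\Lambda\in\PR:\ \Lambda\text{ has exactly two positive entries}\},$$
and here Borobia and Canogar~\cite{BC} proved that realizability is already NP-hard. Their lists have $\lambda_1=\lambda_2$. A realizing matrix is then reducible, and its blocks solve an instance of the Partition Problem. This argument gives nothing once the \emph{gap}
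$$\delta(\Lambda)\equiv1-\lambda_2/\lambda_1$$
is positive. Our aim is to find how large a gap the obstruction survives. For $n\geq5$ define
$$\delta_n\equiv\sup\{\delta(\Lambda):\ \Lambda\in\PII^n\text{ is not realizable}\}.$$

\begin{theorem}\label{main}
For all sufficiently large $n$,
$$\frac1{(26n)^2}\Big(\frac1{8n}\Big)^{2n}\ \leq\ \delta_n\ \leq\ \Big(\frac{11}n\Big)^{n/2}.$$
In particular $\log(1/\delta_n)=\Theta(n\log n)$.
\end{theorem}

The lower bound comes from a necessary condition that is valid in every order (Theorem~\ref{lower}). The upper bound (Theorem~\ref{upper}) says that Sule\u{\i}manova's theorem extends to two positive eigenvalues, outside a superexponentially thin layer around the hyperplane $\lambda_1=\lambda_2$. No zeros are appended, and the $n-2$ nonpositive entries are subject only to the conditions that define $\PR$. In Section~\ref{decision} we apply both bounds to the problem of appending zeros and to the complexity of the RNIEP on $\PII$.

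\section{A review of earlier results}

We separate the related work into three groups.

\begin{description}
\item[Group 1.] {\bf Lists of fixed length.}

The standard non-realizable member of $\PII$ is $(3,3,-2,-2,-2)$. Its perturbations of sum zero are covered by the theorem of Laffey and Meehan~\cite{LM}. Verbeken and Ginis~\cite{VG} have recently given a complete criterion in order five, which shows that $(3+t,3,-2,-2,-2)$ needs $t\geq0.5193\ldots$. For general $n$ there are many sufficient conditions, reviewed in~\cite{BC}. Those of Sule\u{\i}manova--Perfect, Borobia, Soules, Borobia--Moro--Soto, Soto and Ellard--\v{S}migoc are all contained in Perfect's prescribed diagonal criterion~\cite{Pe}; see~\cite[Figure~1]{BC}. Example~\ref{ex} compares that criterion with Theorem~\ref{main}.

\item[Group 2.] {\bf Lists with zeros appended.}

By the theorem of Boyle and Handelman~\cite{BH}, for small $t>0$ the list $(3+t,3-t,-2,-2,-2)$ becomes realizable when enough zeros are appended. The work closest to ours is that of Laffey and \v{S}migoc, who gave constructions and bounds on the number of zeros for this example~\cite{LS1} and for lists with two positive entries~\cite{LS2}. The best earlier rate that we know for the example lets $t$ decrease exponentially with the number of zeros. We will see that the true rate is superexponential. We know of no earlier lower bound of comparable size. For general lists Laffey~\cite{La} gave a construction with an explicit, but much larger, number of zeros.

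\item[Group 3.] {\bf Methods that we borrow.}

Coupling Hessenberg blocks so as to realize a product minus a remainder is a technique of~\cite{LS1,LS2}; see also~\cite{TM}. We realize the individual blocks by Laffey's matrix~\cite{La}, and Lemma~\ref{blocks}(a) is a uniform version of his continuity argument. We also use Coulson's integral formula~\cite{Co} from the theory of graph energy. In the lower bound, cutting along the signs of an eigenvector is in the spirit of Fiedler~\cite{Fi}, and controlling eigenvalue paths by Chebyshev's inequality is a device from spectral variation theory~\cite{BEK}.
\end{description}

\section{Overload and Hessenberg polynomials}

\subsubsection*{The overload of a list}

After scaling, a list of $\PII^n$ takes the \emph{normalized} form
$$\Lambda=(1,\lambda,-\mu_{n-2},\ldots,-\mu_1),\qquad1\geq\mu_1\geq\cdots\geq\mu_{n-2}\geq0,\qquad\sum_i\mu_i\leq1+\lambda,$$
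with $\lambda=1-\delta>0$. Throughout, $f(x)=(x-1)(x-\lambda)\prod_i(x+\mu_i)$ and $\mu(I)=\sum_{i\in I}\mu_i$. The \emph{overload} of $\Lambda$ is
$$\eta(\Lambda)\equiv\min_{I\subseteq\{1,\ldots,n-2\}}\max\{\mu(I),\mu(I^c)\}-1 .$$
Appending zeros changes neither $\delta$ nor $\eta$.

\begin{example}\label{ex}
\begin{enumerate}[(i)]
\item For $0\leq t\leq1/5$ the list $(3+t,3-t,0,\ldots,0,-2,-2,-2)$ has $\delta=2t/(3+t)$ and $\eta=(1-t)/(3+t)\geq1/4$.
\item The list formed by $7,6,-4,-4,-4$ and $n-5$ copies of $-1/(n-5)$ has $\delta=\eta=1/7$. By Theorem~\ref{main} it is realizable for large $n$. It never satisfies Perfect's criterion, which would split the negative entries into two groups with weights bounded by the diagonal entries of a nonnegative matrix with spectrum $(7,6)$. Those diagonal entries are at most $7$.
\end{enumerate}
\end{example}

\begin{lemma}\label{split}
Take finitely many numbers in $[0,a]$, where $a\leq1$, with sum at most $2$. Split them into two parts so that the larger of the two sums is as small as possible. Then each part has sum at most $4/3$ and sum of cubes at most $a$. In particular $\eta\leq1/3$ on $\PII$.
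\end{lemma}

\begin{proof}
Only a part of sum $1+h>1$ needs attention. It has at least two positive members. Moving a positive member $\mu$ to the other part cannot improve the splitting, so $1-h+\mu\geq1+h$, that is, $\mu\geq2h$. Hence $1+h\geq4h$, and every member is at most $1-h$. The sum of squares is therefore at most $(1-h)(1+h)\leq1$, and the sum of cubes is at most $a$.
\end{proof}

\subsubsection*{The class $\HH$}

A monic polynomial $g$ of degree $d$ belongs to $\HH$ if there are polynomials $p_0=1,p_1,\ldots,p_d=g$ with
\begin{equation}\label{rec}
p_{j+1}=xp_j-\sum_{i\leq j}a_{ji}\,p_i,\qquad a_{ji}\geq0\qquad(0\leq j<d).
\end{equation}
In the basis $p_0,\ldots,p_{d-1}$, multiplication by $x$ on $\mathbb R[x]/(g)$ is then a nonnegative Hessenberg matrix. So the roots of $g$ form a realizable list.

\begin{lemma}\label{H}
The class $\HH$ is closed under products. If $g\in\HH$, and $E$ has nonnegative coefficients and smaller degree than $g$, then $g-E\in\HH$. This applies in particular to $g=x^d$.
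\end{lemma}

\begin{proof}
Two sequences $(p_j)_{j\leq d}$ and $(q_j)_{j\leq d'}$ as in (\ref{rec}) combine into $p_0,\ldots,p_d,p_dq_1,\ldots,p_dq_{d'}$. By (\ref{rec}) and induction, $x^k$ is a nonnegative combination of $p_0,\ldots,p_k$. So $E$ can be absorbed in the last step of the recurrence.
\end{proof}

The next lemma is known. Part (i) is a case of Perfect's criterion, and part (ii) is the argument of~\cite{BC}.

\begin{lemma}\label{known}
Let $\Lambda\in\PII$.
\begin{enumerate}[(i)]
\item If $\eta(\Lambda)\leq0$ then $\Lambda$ is realizable.
\item Suppose that $\Lambda$ has a nonnegative block triangular realization with two diagonal blocks, each having a positive eigenvalue. Then $\eta(\Lambda)\leq0$. This is the case whenever $\Lambda$ is realizable and $\delta(\Lambda)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu(I),\mu(I^c)\leq1$, and put $\rho_1=\max\{\mu(I),\lambda\}$ and $\rho_2=1+\lambda-\rho_1$. Then $\rho_2\geq\mu(I^c)$ and $\rho_1\rho_2\geq\lambda$. The polynomials $(x-\rho_1)\prod_I(x+\mu_i)$ and $(x-\rho_2)\prod_{I^c}(x+\mu_i)$ have no positive coefficient after the leading one, because elementary symmetric functions of nonnegative numbers satisfy $e_k\leq e_1e_{k-1}$. Their product is $f+(\rho_1\rho_2-\lambda)\prod_i(x+\mu_i)$, so $f\in\HH$.

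(ii) Each block has exactly one positive eigenvalue, which is at most $1$, and has nonnegative trace. If $\delta=0$, the two copies of $1$ belong to different blocks of the Frobenius normal form, and we cut between them.
\end{proof}

\section{A lower bound for the gap}

\begin{theorem}\label{lower}
If $\Lambda\in\PII^n$ is realizable and $\eta=\eta(\Lambda)>0$, then
$$\delta(\Lambda)\geq\frac1{(26n)^2}\Big(\frac\eta{2n}\Big)^{2n}.$$
\end{theorem}

\begin{proof}
A normalized realizable list is the spectrum of a row stochastic matrix $A$ (see~\cite{Jo}). By Lemma~\ref{known}(ii) we have $\delta>0$, so $1$ and $\lambda$ are simple eigenvalues. Let $\varphi$ be a real eigenvector for $\lambda$ with a positive entry. Put $V_+=\{i:\varphi_i>0\}$ and $V_-=\{i:\varphi_i\leq0\}$, and let $A_\pm$ be the corresponding principal submatrices. Let $\varphi$ attain its maximum at the index $a$ and its minimum at the index $b$.

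From $\lambda\varphi_b=(A\varphi)_b\geq\varphi_b$ we get $\varphi_b\leq0$. If $\varphi_b=0$, then $A_{ij}=0$ for $i\in V_-$ and $j\in V_+$, the block $A_-$ is stochastic, and $A_+$ has the eigenvalue $\lambda$. This contradicts Lemma~\ref{known}(ii). So $\varphi_b<0<\varphi_a$. On each of the sets $V_\pm$ we have $A_\pm|\varphi|\geq\lambda|\varphi|$, and hence both $A_+$ and $A_-$ have Perron root at least $\lambda$.

For $0\leq\theta\leq1$, let $A_\theta$ be obtained from $A$ by multiplying by $\theta$ all the entries that join $V_+$ and $V_-$, in either direction. Thus $A_1=A$ and $A_0=A_+\oplus A_-$.

\medskip\noindent\emph{Step 1. Crossings are rare.}
View $A$ as a Markov chain. The vector $\one-\varphi/\varphi_a$ is nonnegative, and is at least $1$ on $V_-$. So the chain started at $a$ is in $V_-$ at time $j$ with probability at most $1-\lambda^j\leq j\delta$. The same holds for $b$ and $V_+$. The entries of $v=\one-A_0^n\one$ are the probabilities of changing side within $n$ steps. Therefore
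\begin{equation}\label{rare}
(A^kv)_a,\ (A^kv)_b\ \leq\ \sum_{j=1}^{2n}j\delta\ \leq\ 3n^2\delta\qquad(0\leq k\leq n).
\end{equation}

\noindent\emph{Step 2. The polynomial $f$ is small on the spectrum of $A_\theta$.}
Let $P(x)=(x+1)(x+\lambda)\prod_i(x+\mu_i)$. Its coefficients dominate the absolute values of those of $f$, and $P(1)\leq4e^2<30$. By the Cayley--Hamilton theorem, the range of $P(A)$ lies in the kernel of $(A-I)(A-\lambda I)$, which is spanned by $\one$ and $\varphi$. So the largest entry of $P(A)v$ occurs at $a$ or at $b$, and (\ref{rare}) gives $P(A)v\leq90n^2\delta\,\one$.

Put $X=P(A)-P(A_0)$. Entrywise we have $0\leq X\leq P(A)$ and $X\one\leq30v$. Hence
$$X^2\one\leq30\,P(A)v\leq2700\,n^2\delta\,\one,$$
and the spectral radius of $X$ is at most $52n\sqrt\delta$. Since $0\leq A^k-A_\theta^k\leq A^k-A_0^k$, the matrix $f(A_\theta)=f(A_\theta)-f(A)$ is bounded entrywise in absolute value by $X$. As $f$ has real roots, every eigenvalue $z$ of $A_\theta$ satisfies
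\begin{equation}\label{lemn}
|f(\re z)|\leq|f(z)|\leq52n\sqrt\delta .
\end{equation}

\noindent\emph{Step 3. Recovering a partition.}
Choose continuous functions $z_1(\theta),\ldots,z_n(\theta)$ that list the eigenvalues of $A_\theta$, with $z_i(1)=\lambda_i$. By Chebyshev's inequality, a monic polynomial of degree $n$ reaches the absolute value $2(\ell/4)^n$ on every interval of length $\ell$. So (\ref{lemn}) implies
$$|\re z_i(0)-\lambda_i|\leq\ell:=4\,(26n\sqrt\delta)^{1/n}.$$
The differences $\re z_i(0)-\lambda_i$ add up to zero, since $A_0$ and $A$ have the same trace. Hence any subfamily of them has sum at most $n\ell/2$.

If the theorem fails then $n\ell/2<\eta\leq1/3$, and also $\ell<\lambda$. Divide the entries $\lambda_i$ into two groups according to the block of $A_0$ to which $z_i(0)$ belongs. Each block has an eigenvalue at least $\lambda$, so each group contains exactly one positive entry. If $I$ indexes the nonpositive entries of a group, the trace of its block gives $0\leq1-\mu(I)+n\ell/2$. Thus $\mu(I)<1+\eta$ for both groups, against the definition of $\eta$.
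\end{proof}

Applied to Example~\ref{ex}(i), this proves the lower bound of Theorem~\ref{main}.

\section{Three lemmas on polynomials}

The idea of the upper bound can be seen on Example~\ref{ex}(i). Adding a constant of size about $r^n$ to $f$ spreads the zero roots over a circle of radius about $r$. The roots on the right half of this circle have sum about $nr/\pi$. So a radius of order $1/n$ is enough to compensate the overload of one block, while the left half goes to the other block. The two positive roots stay real provided that $\delta^2$ is somewhat larger than $r^n$. Finally Lemma~\ref{H} removes the constant.

To do this for arbitrary lists, we need to follow the roots, to measure how far they move, and to realize the two blocks.

\begin{lemma}\label{pairs}
Let $F$ be monic of even degree with simple real roots. For $c\geq0$, the polynomial $F+c$ is a product of real monic quadratics that depend continuously on $c$. At $c=0$ the roots of each quadratic are the endpoints of a maximal interval on which $F<0$.
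\end{lemma}

\begin{proof}
The critical points of $F$ are real and simple, and each of these intervals contains exactly one. Let $-c_j$ be the minimum of $F$ on the $j$-th interval. For $c\leq c_j$ the polynomial $F+c$ has two roots in its closure. They merge at $c=c_j$ and then become a nonreal conjugate pair. Nonreal roots are simple, so they can be followed continuously and never meet. They cannot return to the real axis either. Indeed, this would create a multiple real root, which must be the double root that occurs at some $c=c_i$, and the two roots that approach it as $c$ increases to $c_i$ are real.
\end{proof}

For a polynomial $F$ let $\Sigma_+(F)$ be the sum of $\max\{\re z,0\}$ over its roots.

\begin{lemma}\label{coulson}
Let $Y>0$, and let $F$ be monic with real roots, at least $k\geq2$ of which lie in $[-Y,Y]$. If $c=|F(iY)|$ then, for an absolute constant $C_0$,
$$\Sigma_+(F+c)-\Sigma_+(F)\geq\Big(\frac{4-\pi}{4\pi}\,k-C_0\Big)Y.$$
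\end{lemma}

\begin{proof}
For complex $z$ we have $\lim_{T\to\infty}\int_{-T}^T\log|1-z/(iy)|\,dy=\pi|\re z|$. The roots of $F+c$ and those of $F$ have the same sum, so we obtain Coulson's formula
$$\Sigma_+(F+c)-\Sigma_+(F)=\frac1\pi\int_0^\infty\log\Big|1+\frac c{F(iy)}\Big|\,dy .$$
Put $y=Yu$ and $w=2/(1+u^2)$. The quotient $c/|F(iy)|$ is the product of $\big((Y^2+\xi^2)/(y^2+\xi^2)\big)^{1/2}$ over the roots $\xi$ of $F$. It is at least $w^{k/2}$ for $u<1$, and at most $w^{k/2}$ for $u>1$. So the integrand is at least $\frac k2\log w+\log(1-1/w)$ for $u<1$, and at least $\log(1-w)$ for $u>1$. Now $\int_0^1\log w\,du=2-\pi/2$, and the other two integrals converge.
\end{proof}

Part (b) of the next lemma is needed because a block may have an eigenvalue arbitrarily close to minus its Perron root.

\begin{lemma}\label{blocks}
Consider a sequence of real monic polynomials $g$ of degree $d\to\infty$, with roots $\rho,z_1,\ldots,z_{d-1}$. Assume that $\rho$ is real, that $\rho\to1$, and that the sum of all the roots is nonnegative and bounded. Assume also one of the following conditions.
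\begin{enumerate}[(a)]
\item $\sum_j|z_j|^2=O(1)$, and there is a fixed $\theta\in(0,1)$ such that $|z_j|\leq\theta$ for all $j$ and $\sum_jz_j^k\geq-\theta$ for all $k\geq2$.
\item $z_1=-(\rho-\varepsilon)$ with $0<\varepsilon\to0$, and
$$p:=\sum_{j\geq2}z_j=O(\varepsilon),\qquad\sum_{j\geq2}|z_j|^2=o(1),\qquad\sum_{j\geq2}|z_j|^3=o(\varepsilon).$$
\end{enumerate}
Then $g\in\HH$ from some point of the sequence on.
\end{lemma}

\begin{proof}
We first recall Laffey's construction~\cite{La}. On polynomials of degree at most $d$, let $J$ multiply the coefficient of $t^k$ by $c_k=d^k(d-k)!/d!$. Put
$$G(t)=t^dg(1/t),\qquad Q=JG,\qquad\log Q(t)=-\sum_{k\geq1}x_kt^k/k .$$
With $\partial$ denoting differentiation in $x$, let $p_j=Q(\partial/d)\,x^j$. Then $p_d=g$ and $\partial p_j=jp_{j-1}$. The product rule and the identity $Q'=-Q\sum x_kt^{k-1}$ give
$$p_{j+1}=xp_j+\tfrac1dQ'(\partial/d)\,x^j=xp_j-\sum_{k=1}^{j+1}x_kd^{-k}\partial^{k-1}p_j .$$
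So $g\in\HH$ if all the $x_k$ are nonnegative. As $x_1$ is the sum of the roots of $g$, only $k\geq2$ remains.

We have $1\leq c_k\leq k^k/k!\leq e^k$, and $c_k\to1$ for fixed $k$. Since $2e<6$, Cauchy's estimates and dominated convergence show the following for polynomials $Z$ of degree at most $d$:
\begin{equation}\label{J}
Z=O(1)\text{ on }|t|\leq6\quad\Longrightarrow\quad JZ=Z+o(1)\text{ on }|t|\leq2 .
\end{equation}
The error terms below are uniform in $t$ and $k$.

\medskip
(a) Write $G=(1-\rho t)W$ with $W=\prod_j(1-z_jt)$. From $|1-\zeta|^2\leq\exp(-2\re\zeta+|\zeta|^2)$ we see that $W$ is bounded on $|t|\leq6$. So $Q=G+o(1)$ on $|t|\leq2$. Fix $R$ with $1<R<\min\{2,1/\theta\}$. On $|t|\leq R$ the function $\log W$ is bounded. By Rouch\'e's theorem $Q$ has exactly one root $1/\alpha$ in this disc. It is real, and $\alpha\to1$. Write $Q=(1-\alpha t)U$. Then $U/W\to1$ on $|t|=R$, and hence on the disc. Cauchy's estimates give
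$$x_k=\alpha^k+\sum_jz_j^k+o(1)\,kR^{-k}.$$
Since $\alpha\to1$ and $\sum_jz_j^k=O(R^{-k})$, there is a fixed $k_0$ such that eventually $x_k>0$ for all $k\geq k_0$. For $2\leq k<k_0$ we have $x_k\geq1-\theta-o(1)>0$.

\medskip
(b) Now write $G=\big(1-\varepsilon t-\rho(\rho-\varepsilon)t^2\big)W$ with $W=\prod_{j\geq2}(1-z_jt)$. Subscripts $\ev$ and $\od$ denote even and odd parts. On $|t|\leq6$ we have $\log W=o(1)$ and $(\log W)_\od=-pt+o(\varepsilon)$. So $W_\ev=1+o(1)$ and $W_\od=-pt+o(\varepsilon)$. Applying (\ref{J}) to $G_\ev$ and to $G_\od/\varepsilon$ we get, on $|t|\leq2$,
$$Q_\ev=1-t^2+o(1),\qquad Q_\od=-\varepsilon t-pt(1-t^2)+o(\varepsilon).$$
Thus $Q=(1-\alpha t)(1+\beta t)U$, with real $\alpha,\beta\to1$ and with $U\to1$ on $|t|\leq2$. Taking odd parts,
$$Q_\od=-(\alpha-\beta)\,t\,U_\ev+(1-\alpha\beta t^2)\,U_\od .$$
Compare the two expressions for $Q_\od$. At $t=(\alpha\beta)^{-1/2}$ we find $\alpha-\beta=\varepsilon+o(\varepsilon)$. On $|t|=2$ we then find $U_\od=-pt+o(\varepsilon)$, and so $(\log U)_\od=\operatorname{artanh}(U_\od/U_\ev)=-pt+o(\varepsilon)$. For odd $k\geq3$, Cauchy's estimates now give
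$$x_k=\alpha^k-\beta^k+o(\varepsilon)\,k2^{-k}\geq k\beta^{k-1}(\alpha-\beta)-o(\varepsilon)\,k2^{-k}>0 .$$
For even $k$ they give $x_k=\alpha^k+\beta^k+o(1)\,k2^{-k}>0$.
\end{proof}

\section{A criterion for two positive eigenvalues}

\begin{theorem}\label{upper}
There is an absolute constant $n_0$ such that, for $n\geq n_0$, every $\Lambda\in\PII^n$ with $\delta(\Lambda)\geq(11/n)^{n/2}$ is realizable.
\end{theorem}

\begin{proof}
Suppose that there is a sequence of normalized counterexamples with $n\to\infty$. We pass to subsequences freely, and all assertions are meant for large $n$. We will reach a contradiction by showing that $f\in\HH$.

The realizable lists of length $n$ form a closed set, by compactness of the stochastic matrices. So we may assume that the $\mu_i$ are positive and distinct: increase them slightly, add the total increase to the Perron root, and normalize again. By Lemma~\ref{known}(i) we have $\eta>0$. In particular $\mu_1<\lambda$, as the choice $I=\{1\}$ shows. We may assume that $\lambda$, $\mu_1$ and $\mu_2$ converge.

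For odd $k\geq3$ we have $\lambda^k-\sum\mu_i^k\geq\lambda^k-\lambda^{k-1}(1+\lambda)\geq-\lambda$. So if $\lim\lambda<1$, Lemma~\ref{blocks}(a) applies to $f$ itself. From now on $\lambda\to1$.

\medskip\noindent\emph{Step 1. The roots that will be moved.}
Let $s=3(1-\mu_2)$ if $\mu_2\to1$, and $s=1$ otherwise. In both cases $0<s\leq1$ and $\sum_{i\geq3}\mu_i\leq2s$. Put
$$\tau=sn^{-3/4},\qquad Y=8s/n,\qquad r=10.5\,s/n .$$
Call an index $i$ \emph{large} if $i\leq2$ or $\mu_i>\tau$. There are at most $2+2n^{3/4}$ large indices. Among the others, set aside disjoint sets $I_1$ and $I_2$, each of size $\lfloor\log n\rfloor$ or $\lfloor\log n\rfloor+1$, so that the number $m$ of remaining indices is even. These two sets will make the degrees of our blocks tend to infinity. Call the remaining indices \emph{free}, and let $S\leq2s$ be the sum of the free $\mu_i$. Note that $m=n-O(n^{3/4})$ and $\mu(I_1\cup I_2)=o(s)$. Write
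$$f=BF,\qquad F(x)=(x-1)(x-\lambda)\prod_{i\text{ free}}(x+\mu_i).$$
The polynomial $B$ has nonnegative coefficients. By the inequality of arithmetic and geometric means,
\begin{equation}\label{size}
|F(z)|\leq(1+Y)^2(Y+2s/m)^m\leq r^m\qquad(|z|=Y).
\end{equation}

On $[\lambda,1]$ we have $-F(x)\geq(1-x)(x-\lambda)\lambda^m$. At the midpoint $x_0$, the hypothesis on the gap gives $-F(x_0)\geq(11/n)^ne^{-o(n)}$, whereas $2nr^{m-3}\leq(10.5/n)^ne^{o(n)}$. Also $2nr^{m-3}\lambda^{-m}\leq s^2n^{-4}$. Therefore
\begin{equation}\label{top}
\begin{gathered}
-F(x_0)>2nr^{m-3},\\
\text{and every $x\in[\lambda,1]$ with $-F(x)\leq2nr^{m-3}$ is within $s/n^2$ of $\lambda$ or of $1$.}
\end{gathered}
\end{equation}

Call a polynomial $E$ \emph{admissible} if $0\leq E\leq nr^{m-3}(x+r)^3$ coefficient by coefficient. Then $0\leq E\leq2nr^{m-3}$ on $[0,1]$. By (\ref{top}), $F+E$ has real roots $\rho_2<x_0<\rho_1$ with
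$$\lambda\leq\rho_2\leq\lambda+s/n^2,\qquad1-s/n^2\leq\rho_1\leq1 .$$
On $|x|=2\tau$ we have $|E|\leq27nr^{m-3}\tau^3<\tau^m/2\leq|F|$. So the other $m$ roots of $F+E$ lie in $|x|<2\tau$. We call these roots \emph{small}, and likewise the numbers $-\mu_i$ with $i\in I_1\cup I_2$. Any family of small roots satisfies
\begin{equation}\label{small}
\sum|z|^2\leq4s^2n^{-1/2},\qquad\sum|z|^3\leq8s^3n^{-5/4}.
\end{equation}

It is enough to find an admissible $E$ and a factorization $B(F+E)=g_1g_2$ with $g_1,g_2\in\HH$, because then $f=g_1g_2-BE\in\HH$ by Lemma~\ref{H}. We will always make the roots of $g_1$ add up to $0$. Those of $g_2$ then add up to $\Sigma(\Lambda)\in[0,2]$.

\medskip\noindent\emph{Step 2. Prescribing a sum of small roots exactly.}
Let $c^*=|F(iY)|$. By (\ref{size}) every constant $c\in[0,c^*]$ is admissible. In Lemma~\ref{pairs}, one quadratic has the roots $\rho_1(c),\rho_2(c)$, and the others divide the small roots of $F+c$ into $m/2$ pairs. For a set $K$ of these pairs let $u_K(c)$ be the sum of their roots. It is real and continuous in $c$. A single pair contributes at most $4\tau=o(s)$ in absolute value, and all the pairs together contribute $-S+o(s)$.

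At most $n/4$ free $\mu_i$ exceed $Y$. Since $\frac{4-\pi}{4\pi}\cdot\frac34\cdot8>0.409$, Lemma~\ref{coulson} gives $\Sigma_+(F+c^*)\geq1+\lambda+0.409s$. The real small roots are negative, because $F>0$ on $[0,\lambda)$. Hence the set $K_+$ of the pairs that lie in the open right half-plane at $c=c^*$ satisfies
$$u_{K_+}(c^*)\geq0.4s .$$

\noindent{\bf Claim.} \emph{Let $y$ be continuous on $[0,c^*]$, with $y(c)=y(0)+o(s)$ uniformly and $-S-0.35s\leq y(0)\leq0.35s$. Then $u_K(c)=y(c)$ for some $K$ and some $c$.}

\smallskip
Suppose not. Then each $K$ is either \emph{high}, meaning that $u_K>y$ on all of $[0,c^*]$, or \emph{low}, meaning that $u_K<y$ there. At $c=0$ all the small roots are negative, so every subset of a high set is high. Evaluating at $c^*$, we see that $K_+$ is high and that its complement is low. So the set of all pairs is low. Adding pairs to $K_+$ one at a time, we find a high set $K\supseteq K_+$ that becomes low when one more pair is added. Then
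$$u_{K\setminus K_+}(c^*)<y(c^*)+4\tau-0.4s<y(c^*).$$
Thus the high set $K$ has a low subset. This contradiction proves the Claim.

\medskip\noindent\emph{Step 3. The case $\lim\mu_1<1$.}
Here $s=1$. Split the large indices into $I$ and $I'$ as in Lemma~\ref{split}, with $\mu(I')\leq\mu(I)\leq4/3$. Put $y(c)=\mu(I\cup I_1)-\rho_1(c)$. Then $y(0)\leq1/3+o(1)$. We also have $y(0)\geq-S-o(1)$. This is clear if $\mu(I)\geq1$. Otherwise $\mu(I')<1$, and $\eta>0$ forces $\mu(I\cup I_1\cup I_2)+S>1$.

Take $K$ and $E=c$ from the Claim. Let $g_1$ have as roots $\rho_1$, the $-\mu_i$ with $i\in I\cup I_1$, and the pairs in $K$. These add up to $0$. Let $g_2$ have the remaining roots. Consider, in either polynomial, the roots other than $\rho_1$ and $\rho_2$. They have modulus at most $\mu_1+o(1)$, and their squared moduli have bounded sum. By Lemma~\ref{split} and (\ref{small}), their $k$-th power sum is at least $-\mu_1-o(1)$, uniformly for $k\geq2$. So $g_1,g_2\in\HH$ by Lemma~\ref{blocks}(a).

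\medskip\noindent\emph{Step 4. The case $\mu_1\to1$.}
Put $\varepsilon_0=\lambda-\mu_1$. Then $0<\varepsilon_0\leq s/3$ and $\varepsilon_0\to0$. We first construct $E$ and $g_1$.

\begin{itemize}
\item Suppose that $\varepsilon_0>sn^{-9/8}$.

The Claim applies to $y(c)=\mu_1+\mu(I_1)-\rho_2(c)$, since $y(0)=-\varepsilon_0+o(s)$. Take $K$ and $E=c$ from it. Let $g_1$ have as roots $\rho_2$, $-\mu_1$, the $-\mu_i$ with $i\in I_1$, and the pairs in $K$. Put $\varepsilon=\rho_2-\mu_1\geq\varepsilon_0$. The small roots of $g_1$ add up to $-\varepsilon$, and by (\ref{small}) they satisfy $\sum|z|^2=o(1)$ and $\sum|z|^3=o(\varepsilon)$. So $g_1\in\HH$ by Lemma~\ref{blocks}(b).

\item Suppose that $\varepsilon_0\leq sn^{-9/8}$.

Let $h=\sqrt n\,r^{m-3}$. By (\ref{top}) there is $\rho\in(\lambda,x_0)$ with $F(\rho)=-h$, and $\varepsilon=\rho-\mu_1$ lies in $(0,Y]$. The roots $z,\bar z$ of $L=x^2+\varepsilon x+Y^2$ satisfy $|z|=Y$ and $|\im z|\geq Y/2$. Let $a_0+a_1x$ be the remainder of $F$ modulo $L$. From $a_0+a_1z=F(z)$ and (\ref{size}) we get $a_j=O(r^{m-j})$. Define
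$$E=C\,(x+Y)L-a_0-a_1x,\qquad C=\frac{h+a_0+a_1\rho}{(\rho+Y)L(\rho)}=(1+o(1))\,h .$$
For $0\leq j\leq3$ the coefficient of $x^j$ in $(x+Y)L$ lies between $Y^{3-j}$ and $2Y^{3-j}$. So the coefficient of $x^j$ in $E$ is positive and of order $\sqrt n\,r^{m-j}$, and $E$ is admissible. By construction $F+E$ is divisible by $L$ and vanishes at $\rho$, so that $\rho=\rho_2$. With $q=\rho\mu_1\to1$, take
$$g_1=(x-\rho)(x+\mu_1)L=x^4-(q+\varepsilon^2-Y^2)x^2-\varepsilon(q+Y^2)x-qY^2 .$$
Its roots add up to $0$, and it belongs to $\HH$ by Lemma~\ref{H}.
\end{itemize}

In both situations the roots of $g_2$ are $\rho_1$, the $-\mu_i$ with $i\neq1$ large, and some small roots, including those indexed by $I_2$.

Suppose that $\lim\mu_2<1$. From $\sum_{i\geq2}\mu_i\leq1+\varepsilon_0$ we get $\sum_{i\geq2}\mu_i^3\leq\mu_2+o(1)$. So Lemma~\ref{blocks}(a) applies to $g_2$ as in Step~3.

Suppose that $\mu_2\to1$. Then $s\to0$, $\rho_1-\mu_2=s/3+o(s)$ and $0\leq\Sigma(\Lambda)\leq2s/3$. The roots of $g_2$ other than $\rho_1$ and $-\mu_2$ therefore have sum $O(s)$. By (\ref{small}) and $\sum_{i\geq3}\mu_i\leq2s$, they also satisfy $\sum|z|^2=O(s^2)$ and $\sum|z|^3=O(s^3)$. So Lemma~\ref{blocks}(b) applies to $g_2$. This completes the proof.
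\end{proof}

Theorem~\ref{main} is now proved.

\section{Appended zeros and the decision problems}\label{decision}

\subsubsection*{\underline{The number of zeros}}

\begin{corollary}
Fix a non-realizable list $(\rho,\rho,\lambda_3,\ldots,\lambda_k)\in\PII$, for instance $(3,3,-2,-2,-2)$. Let $N(t)$ be the least number of zeros that must be appended to $(\rho+t,\rho-t,\lambda_3,\ldots,\lambda_k)$ to make it realizable. As $t\to0^+$,
$$\Big(\frac12-o(1)\Big)\frac{\log(1/t)}{\log\log(1/t)}\leq N(t)\leq\big(2+o(1)\big)\frac{\log(1/t)}{\log\log(1/t)} .$$
The same holds for $(\rho+t,\rho,\lambda_3,\ldots,\lambda_k)$.
\end{corollary}

\begin{proof}
The gap has order $t$. The overload tends to that of the fixed list, which is positive by Lemma~\ref{known}(i). By Theorem~\ref{lower}, realizability in order $n$ requires $\log(1/t)\leq2n\log n+O(n)$. By Theorem~\ref{upper}, an inequality $\log(1/t)\leq\frac12n\log n-O(n)$ is sufficient.
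\end{proof}

\subsubsection*{\underline{The complexity in terms of the gap}}

Let $\Pi_{\rm SP}$ be the set of unions of lists of $\PR$ that have at most one positive entry. It is proved in~\cite{BC} that every set between $\Pi_{\rm SP}$ and $\Pi_{\rm RNIEP}$ is NP-hard. We extend this to lists with a simple Perron root and a prescribed gap, and show that the exponent in the gap cannot be lowered to $1$.

\begin{theorem}
Take as inputs the integer lists of $\PII$, written in binary, and let $n$ denote the length.
\begin{enumerate}[(i)]
\item Let $\gamma>0$ and $\Pi_{\rm SP}\subseteq X\subseteq\Pi_{\rm RNIEP}$. Membership in $X$ is NP-hard on the inputs with $\delta\geq2^{-n^{1+\gamma}}$.
\item Let $c<1/2$. Membership in $\Pi_{\rm RNIEP}$ is in P on the inputs with $\delta\geq n^{-cn}$, and also on those with $\delta\geq2^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We pad and perturb the reduction of~\cite{BC}. Take an instance $i_1\geq\cdots\geq i_k$ of the Partition Problem~\cite{Ka}, with sum $Z$ and bit length $b$. Thus $k\leq b$ and $Z\leq2^b$. We may assume that $b$ is large and that $2i_1\leq Z$. Put $n=b^{\lceil2/\gamma\rceil+1}$ and $t=2^{-3nb}$, and form the integer list of length $n$
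$$\Lambda=t^{-1}\big((1+t)Z,\ Z,\ 0,\ldots,0,\ -2i_k,\ldots,-2i_1\big).$$
It is computed in polynomial time, and $2^{-n^{1+\gamma}}\leq t/2\leq\delta(\Lambda)<t$.

For a yes-instance, $\Lambda\in\Pi_{\rm SP}\subseteq X$. For a no-instance, every splitting of the numbers $2i_j$ has a part of sum at least $Z+1$, so
$$\eta(\Lambda)\geq\frac{1-tZ}{(1+t)Z}\geq\frac1{4Z}.$$
For large $b$ we have $t<(26n)^{-2}(8nZ)^{-2n}$. By Theorem~\ref{lower} the list is not realizable, and hence it is not in $X$.

(ii) By Theorem~\ref{upper} the answer is `yes' for all but finitely many lengths. For each remaining length, the Tarski--Seidenberg theorem expresses realizability through the signs of finitely many fixed integer polynomials.
\end{proof}

\subsubsection*{\underline{The complexity in terms of the size of the entries}}

The Partition Problem is NP-hard only in the weak sense. One might hope that another reduction gives strong NP-hardness on $\PII$. The next result makes this unlikely.

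\begin{theorem}
The realizability of an integer list of $\PII^n$ with $\lambda_1\leq M$, where $M\geq16$, can be decided in time
$$n^{O(1)}\exp\big(O(\log^2M/\log\log M)\big).$$
So the RNIEP on $\PII$ is not strongly NP-hard, unless every problem in NP can be solved in quasi-polynomial time.
\end{theorem}

\begin{proof}
If $\lambda_1=\lambda_2$, then by Lemma~\ref{known} we only have to test whether $\eta\leq0$. Dynamic programming over the subset sums does this in time $(nM)^{O(1)}$. Otherwise $\delta\geq1/M$. If $n\geq n_0$ and $(n/11)^{n/2}\geq M$, the answer is `yes' by Theorem~\ref{upper}.

In the remaining case $n=O(\log M/\log\log M)$. Realizability is the solvability of a system of $n^2+n$ polynomial conditions of degree at most $n$, in the $n^2$ entries of the matrix, with coefficients of $O(n\log M)$ bits. Renegar's algorithm~\cite{Re} decides a system of $q$ conditions of degree at most $d$ in $v$ real variables in time $(qd)^{O(v)}$ times a polynomial in the bit length. Here this is $n^{O(n^2)}(\log M)^{O(1)}$, as required.
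\end{proof}

\subsubsection*{\underline{Discussion}}

Theorem~\ref{upper} does not extend to three positive entries. The list $(31,10,10,0,\ldots,0,-20,-30)$ belongs to $\PR$ and has a fixed positive gap, but the sum of its cubes is negative.

We have not computed $n_0$, nor tried to optimize the constant $11$. The exponents in the two bounds of Theorem~\ref{main} differ by a factor of four, which leaves the following question.

\begin{quote}\em
Does $\log(1/\delta_n)/(n\log n)$ converge and, if so, to which number of the interval $[1/2,2]$?
\end{quote}

\end{document}
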